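\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\D}{\mathbf D}
\newcommand{\M}{\mathbf M_0}
\newcommand{\Hb}{\mathbf H}
\newcommand{\G}{\mathbf G}
\newcommand{\I}{\mathbf I}
\newcommand{\ab}{\mathbf a}
\newcommand{\db}{\mathbf d}
\newcommand{\g}{\mathbf g}
\newcommand{\h}{\mathbf h}
\newcommand{\m}{\mathbf m}
\newcommand{\w}{\mathbf w}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\al}{\boldsymbol\alpha}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tn}[1]{{\vert\kern-0.25ex\vert\kern-0.25ex\vert #1\vert\kern-0.25ex\vert\kern-0.25ex\vert}}
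\newcommand{\ints}[1]{\llbracket #1\rrbracket}

\begin{document}

\title{Local Identifiability of $l_1$-minimization Dictionary Learning: a Short Proof by a Trace Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu and Yu found the threshold at which a complete reference dictionary $\D_0\in\R^{K\times K}$ ceases to be a local minimum of the expected $l_1$ objective, for $s$-sparse Gaussian and Bernoulli-Gaussian coefficients. We prove their theorem in about a page, for both models at once and without derivatives. Sufficiency comes from taking the trace of $(\D^T\D_0)^T(\D^{-1}\D_0)=\D_0^T\D_0$, which gives a lower bound on the objective that holds at every invertible dictionary and has no remainder term. The converse comes from one explicit shear of $\D_0$. The same two steps and a single tail bound also give their finite sample theorems, with smaller failure probabilities.
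\end{abstract}

\section{Introduction}

Dictionary learning looks for a basis in which given signals $\x_1,\dots,\x_N\in\R^K$ are sparse. In the complete case, its $l_1$ formulation minimizes
\[
L_N(\D)=\frac1N\sum_{i=1}^N\|\D^{-1}\x_i\|_1
\]
over invertible $K\times K$ matrices $\D$ whose columns, or atoms, have unit length. Suppose that $\x_i=\D_0\al_i$ for a reference dictionary $\D_0$ and random sparse vectors $\al_i$. The least one can ask of the formulation is that $\D_0$ do better than all its neighbors. Since the objective is neither smooth nor convex, even this needs an argument.

\medskip
\noindent\textbf{Local identifiability.} \citet{GS} (GS below) gave an algebraic criterion in terms of the sample, and verified it for incoherent dictionaries with Bernoulli-Gaussian coefficients. \citet{WY} (WY below) located the exact threshold for two Gaussian models, in terms of a dual norm of the columns of $\D_0^T\D_0$. Their Theorem 1 is the subject of this paper. The only later proof we know is that of \citet{WWY}, who extended the theorem to more general coefficient distributions and bounded the region in which $\D_0$ is optimal.

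\medskip
\noindent\textbf{Contributions.} The threshold is due to WY. What we offer is a simpler proof.
\begin{itemize}
\item We prove all parts of their population theorem (Theorem~\ref{thm:pop}). The whole proof is Section~\ref{app:pop}, and it relies on no earlier result.
\item We obtain their two finite sample theorems by the same method (Theorem~\ref{thm:finite}), and remove a logarithm from the sample size.
\item We give a short proof of their upper bound on the dual norm (Lemma~\ref{lem:dual}), which allows sparsity of order $\mu^{-2}$ at coherence $\mu$.
\end{itemize}

\noindent\textbf{Other related works.} Sufficient conditions for local recovery are known for over-complete dictionaries \citep{Geng} and for noisy signals \citep{GJB}. \citet{HH} and \citet{SH} obtain global identifiability for different objectives, which involve the volume of the dictionary.

\medskip
Section~\ref{sec:prelim} fixes the models. Sections~\ref{sec:pop} and~\ref{sec:finite} state the population and finite sample results and compare our arguments with earlier ones. The Appendix contains the full proofs.

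\section{Preliminaries}
\label{sec:prelim}

\subsection{Notations}
Write $\ints K=\{1,\dots,K\}$. For a vector $\h$, let $\h[S]$ be its restriction to the index set $S$, and let $\h[-j]$ be its restriction to $\ints K\setminus\{j\}$. Restricted vectors keep their original indices. The atoms of $\D_0$ are $\ab_1,\dots,\ab_K$, and those of a candidate $\D$ are $\db_1,\dots,\db_K$. We put
\[
\M=\D_0^T\D_0,\qquad \Hb=\D^{-1}\D_0,\qquad \G=\D^T\D_0 .
\]
The $j$-th rows of $\Hb$ and $\G$, written as column vectors, are $\h_j$ and $\g_j$. Finally, $\m_j=\M[-j,j]=(\ab_k^T\ab_j)_{k\ne j}$.

\subsection{Basic assumptions}
Throughout, $K\ge2$, dictionaries are $K\times K$ matrices with unit columns, and $\D_0$ is invertible. All dictionaries near $\D_0$ are then invertible, so singular ones play no role.

\begin{definition}(Local identifiability)
We call $\D_0$ \emph{locally identifiable} for an objective if it is a strict local minimum of that objective among dictionaries.
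\end{definition}

\noindent\textbf{Probabilistic models for sparse coefficients.} The $\al_i$ are independent copies of a vector $\al$ with entries $\al[k]=\z[k]\,I\{k\in S\}$. Here $\z$ is standard Gaussian in $\R^K$, and the random set $S\subset\ints K$ is independent of $\z$.
\begin{description}
\item[Model 1 -- $SG(s)$.] $S$ is uniform among the sets of size $s\in\ints K$. We put $p=\frac sK$ and $\theta=1-\frac{s-1}{K-1}$.
\item[Model 2 -- $BG(p)$.] $S$ contains each index independently with probability $p\in(0,1]$. We put $\theta=1-p$.
\end{description}
In both models $\Prob(j\in S)=p$, and we write $c=\E|\al[j]|=p\sqrt{2/\pi}$. The dense cases $s=K$ and $p=1$ are exactly those with $\theta=0$.

\begin{definition}(The norms of WY)
\label{def:norm}
For $\theta>0$ and $\w\in\R^{K-1}$, let
\[
\tn{\w}=
\begin{cases}
\binom{K-2}{s-1}^{-1}\sum_{|T|=s}\|\w[T]\|_2&\text{for }SG(s),\\[1mm]
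\sum_{T\neq\emptyset}p^{|T|-1}(1-p)^{K-1-|T|}\,\|\w[T]\|_2&\text{for }BG(p),
\end{cases}
\]
where $T$ runs over sets of coordinates of $\w$. These are the norms $\tn{\cdot}_s$ and $\tn{\cdot}_p$ of WY. For $\theta=0$ the choice is immaterial, and we take $\tn{\w}=\|\w\|_2$. The dual norm is $\tn{\y}^*=\max\{\w^T\y:\tn{\w}=1\}$, and we set
\[
\kappa=\max_{j\in\ints K}\tn{\m_j}^* .
\]
\end{definition}

\section{Population Analysis}
\label{sec:pop}

With $\phi(\h)=c^{-1}\E|\h^T\al|$, the population objective is
\[
L(\D)=\E\|\Hb\al\|_1=c\sum_{j=1}^K\phi(\h_j).
\]
The following lemma is all we need to know about the two models.

\begin{lemma}(Bounds for one row)
\label{lem:row}
For all $\h\in\R^K$ and $j\in\ints K$,
\[
|\h[j]|\ \le\ \phi(\h)-\theta\,\tn{\h[-j]}\ \le\ \|\h\|_2 .
\]
In particular, $L(\D_0)=cK$.
\end{lemma}

\begin{theorem}(Population local identifiability; Theorem 1 of WY)
\label{thm:pop}
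Under either model, the following hold for the objective $L$.
\begin{enumerate}
\item If $\kappa<\theta$, then $\D_0$ is locally identifiable.
\item If $\kappa>\theta$, then $\D_0$ is not a local minimum, even a non-strict one.
\item If $s=K$ or $p=1$, then $\D_0$ is not locally identifiable.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof sketch.} Since $\G^T\Hb=\M$ has trace $K$, we can write the reference value as $L(\D_0)=c\sum_j\g_j^T\h_j$ for any $\D$. Thus $L(\D)$ and $L(\D_0)$ can be compared row by row, and Lemma~\ref{lem:row} gives
\begin{equation}
\label{eq:key}
L(\D)-L(\D_0)\ \ge\ c\sum_{j=1}^K\big(\theta-\tn{\g_j[-j]}^*\big)\,\tn{\h_j[-j]}
\end{equation}
for \emph{every} invertible dictionary $\D$. Near $\D_0$, the vector $\g_j[-j]$ is near $\m_j$, and Part 1 follows. For Part 2, we subtract small multiples of one atom from the others and renormalize. See Section~\ref{app:pop}.

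\medskip
\noindent\textbf{Remark:} The word ``strict'' is explicit in the journal version of WY, and Part 3 needs it: in the dense case an orthogonal $\D_0$ is a non-strict minimum. Like WY, we make no claim when $\kappa=\theta>0$.

\medskip
\noindent\textbf{Comparison with earlier proofs.} All the proofs use the unit length of the atoms to eliminate the diagonal of a change-of-basis matrix, and all separate the events $\al[j]=0$ and $\al[j]\ne0$. We take these two ideas from GS and WY.

WY work along smooth curves of dictionaries. They differentiate the constraint and the matrix inverse, prove two lemmas on one-sided derivatives of norms, and compute the derivative of $L$ for each model. They then rely on a passage from curves to neighborhoods. \citet[Section 3.1]{WWY} also estimate the change of $L$ in every direction from $\D_0$. They use a sandwich inequality for the objective, and obtain linear growth up to an error $o(\|\D-\D_0\|_F)$.

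In these proofs the perturbation is paired with the fixed matrix $\M$, which is correct only to first order. Pairing it with $\G$ is exact. Sufficiency then needs no tangent directions, no error estimate, and no comparison between the sizes of $\Hb-\I$ and $\D-\D_0$. Its only limiting step is the continuity of the linear map $\D\mapsto\D^T\D_0$.

\medskip
To apply the theorem one needs to bound $\kappa$. WY derive the next bound from conic duality and a convexity lemma proved by double induction. Section~\ref{app:dual} derives it from the inequalities of Cauchy--Schwarz and Jensen.

\begin{lemma}(Upper bound for the dual norm; WY)
\label{lem:dual}
Let $\theta>0$. Put $k_0=s$ for $SG(s)$ and $k_0=\lceil p(K-2)+1\rceil$ for $BG(p)$. Then for $\y,\w\in\R^{K-1}$,
\[
\tn{\y}^*\le\max_{|A|=k_0}\|\y[A]\|_2\qquad\text{and}\qquad\|\w\|_2\le\tn{\w}.
\]
\end{lemma}

\begin{corollary}
\label{cor}
\begin{enumerate}
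\item (WY) Let $\mu=\max_{j\neq k}|\M[j,k]|$. If $\sqrt{k_0}\,\mu<\theta$, then $\D_0$ is locally identifiable for $L$.
\item If $\kappa<\theta$, then $L(\D)>L(\D_0)$ for every invertible dictionary $\D\ne\D_0$ with $\max_j\|\db_j-\ab_j\|_2<(\theta-\kappa)/\|\D_0\|_{\rm op}$.
\end{enumerate}
\end{corollary}

The first explicit neighborhood of this kind is Theorem 2 of \citet{WWY}.

\section{Finite sample analysis}
\label{sec:finite}

\begin{theorem}(Finite sample local identifiability)
\label{thm:finite}
Under either model, let $\theta>0$ and $0<\epsilon\le\frac12$.
\begin{enumerate}
\item If $\kappa\le\theta-\sqrt{\pi/2}\,\epsilon$, then $\D_0$ is locally identifiable for $L_N$ with probability at least
\[
1-2K(1+8/\epsilon)^{K-1}\exp(-pN\epsilon^2/64).
\]
\item If $\kappa\ge\theta+\sqrt{\pi/2}\,\epsilon$, then $\D_0$ is not a local minimum of $L_N$ with probability at least $1-2\exp(-pN\epsilon^2/16)$.
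\end{enumerate}
\end{theorem}

This implies Theorems 2 and 3 of WY. Their hypotheses are the same, and their failure bounds in the two parts are at least $K^2\mathcal P_3$ and $K\mathcal P_3$, where
\[
\mathcal P_3=3\Big(1+\frac{24}{\epsilon p}\Big)^K\exp(-pN\epsilon^2/360).
\]

\noindent\textbf{Sample size requirement.} For fixed $\epsilon$, Part 1 needs $N=O(K/p)$ signals, against the worst-case $O(K\log K/p)$ stated by WY. Part 2 needs only $N=O(1/p)$ for a fixed confidence level.

\medskip
\noindent\textbf{Proof sketch.} We use the diagonal entries of $\G^T\Hb=\M$ in place of their sum, and the same shear. This reduces the problem to the signs of $K$ sublinear functions $F_j$. A tail bound at one point and a standard net argument determine those signs. See Section~\ref{app:finite}.

\medskip
\noindent\textbf{Comparison with the proofs by GS and WY.} The sign criterion is that of GS (Theorems 3.1 and 3.2, for a basis), which we reprove. WY split $F_j$ into three terms and prove a uniform concentration lemma for each term under each model. Sublinearity lets us do with one pointwise bound.

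\section{Conclusions and future work}

The threshold of WY follows from a trace identity, a shear and a two-sided bound for one row. The identity needs only that $\D\Hb=\D_0$, so it also makes sense for over-complete dictionaries. In that setting the optimal coefficients are no longer linear in the signal, and we do not know whether a bound like (\ref{eq:key}) survives.

\appendix
\section{Appendix}

\subsection{Proofs of the population results}
\label{app:pop}

\subsubsection{Proof of Lemma \ref{lem:row}}
\begin{proof}
Given $S$, the variable $\h^T\al$ is centered Gaussian with standard deviation $\|\h[S]\|_2$. Hence $\phi(\h)=p^{-1}\E\|\h[S]\|_2$. A possible nonempty support $T\not\ni j$ has probability
\[
\binom Ks^{-1}=p\theta\binom{K-2}{s-1}^{-1}
\quad\text{or}\quad
p^{|T|}(1-p)^{K-|T|}=p\theta\,p^{|T|-1}(1-p)^{K-1-|T|},
\]
which is $p\theta$ times its weight in Definition~\ref{def:norm}. Since $\Prob(j\in S)=p$, it follows that
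\[
\phi(\h)=\theta\,\tn{\h[-j]}+\E\big(\|\h[S]\|_2\ \big|\ j\in S\big).
\]
The last term lies between $|\h[j]|$ and $\|\h\|_2$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:pop}}
\begin{proof}
(1) We have $\G^T\Hb=\D_0^T\D\D^{-1}\D_0=\M$. Taking traces gives $\sum_j\g_j^T\h_j=K$, so
\[
L(\D)-L(\D_0)=c\sum_j\big(\phi(\h_j)-\g_j^T\h_j\big).
\]
By Lemma~\ref{lem:row}, and because $|\g_j[j]|=|\db_j^T\ab_j|\le1$,
\begin{align*}
\phi(\h_j)&\ge|\h_j[j]|+\theta\,\tn{\h_j[-j]},\\
\g_j^T\h_j&\le|\h_j[j]|+\tn{\g_j[-j]}^*\,\tn{\h_j[-j]}.
\end{align*}
Subtracting proves (\ref{eq:key}). As $\D\to\D_0$ we have $\g_j[-j]\to\m_j$, so all the factors $\theta-\tn{\g_j[-j]}^*$ are positive near $\D_0$. There $L(\D)>L(\D_0)$ unless $\Hb$ is diagonal. A diagonal $\Hb$ means $\db_j=\pm\ab_j$ for all $j$, which near $\D_0$ forces $\D=\D_0$.

\smallskip
\noindent(2) Fix $j$ and a vector $\w$ indexed by $k\ne j$. Let $\D_\w$ be the dictionary with atoms
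\[
\db_j=\ab_j,\qquad \db_k=(\ab_k-\w[k]\ab_j)/r_k\quad(k\ne j),
\]
where $r_k=\|\ab_k-\w[k]\ab_j\|_2>0$. It tends to $\D_0$ as $\w\to0$. The inequality $\sqrt{1+u}\le1+u/2$ gives
\begin{equation}
\label{eq:r}
r_k\le1-\w[k]\m_j[k]+\tfrac12\w[k]^2.
\end{equation}
Since $\ab_k=r_k\db_k+\w[k]\db_j$, the dictionary $\D_\w$ is invertible and we can read off $\Hb$. Row $j$ has $\h_j[j]=1$ and $\h_j[-j]=\w$. Every other row $k$ has the single nonzero entry $\h_k[k]=r_k$. By Lemma~\ref{lem:row} and (\ref{eq:r}),
\[
\frac{L(\D_\w)}{c}\le\theta\,\tn{\w}+\sqrt{1+\|\w\|_2^2}+\sum_{k\ne j}r_k
\le K+\big(\theta\,\tn{\w}-\w^T\m_j\big)+\|\w\|_2^2 .
\]
If $\kappa>\theta$, the bracket is negative for some $j$ and $\w$. Then $L(\D_{t\w})<cK=L(\D_0)$ for all small $t>0$.

\smallskip
\noindent(3) Here $\theta=0$. If $\M\ne\I$, then $\kappa>0$ and Part 2 applies. If $\M=\I$, every orthogonal $\D$ has $\|\h_j\|_2=1$ for all $j$, so $L(\D)\le cK$ by Lemma~\ref{lem:row}. Since $K\geq2$, there are such $\D\ne\D_0$ arbitrarily close to $\D_0$.
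\end{proof}

\subsection{Proof of the finite sample result: Theorem \ref{thm:finite}}
\label{app:finite}

For $j\in\ints K$ and $\w$ indexed by $k\ne j$, define
\begin{align*}
U_j(\w)&=\sgn(\al[j])\,\w^T\al[-j]+I\{\al[j]=0\}\,|\w^T\al[-j]|,\\
V_j(\w)&=\sum_{k\ne j}\w[k]\,\m_j[k]\,|\al[k]|,
\end{align*}
with $\sgn(0)=0$. Let $F_j(\w)$ be the average of $U_j(\w)-V_j(\w)$ over $\al=\al_1,\dots,\al_N$. Each $F_j$ is continuous and sublinear, that is, positively homogeneous and subadditive. The first term of $U_j$ has mean zero by symmetry. The second has mean $c\theta\tn{\w}$, by the computation in the proof of Lemma~\ref{lem:row}. Hence
\begin{equation}
\label{eq:mean}
\E F_j(\w)=c\big(\theta\,\tn{\w}-\w^T\m_j\big).
\end{equation}

\begin{lemma}(The criterion of GS)
\label{lem:sign}
If $F_j(\w)>0$ for all $j$ and all $\w\ne0$, then $\D_0$ is a strict local minimum of $L_N$. If $F_j(\w)<0$ for some $j$ and $\w$, then $\D_0$ is not a local minimum.
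\end{lemma}
\begin{proof}
Take $\D$ so close to $\D_0$ that all $\h_j[j]>0$. Put $\w_j=\h_j[-j]$, and let $\eta$ be the largest absolute entry of $\G-\M$. The diagonal of $\G^T\Hb=\M$ says that $\sum_j\g_j[k]\h_j[k]=1$ for each $k$. Also $|\h_j^T\al|\ge\h_j[j]\,|\al[j]|+U_j(\w_j)$ and $\g_j[j]\le1$. Therefore
\begin{align*}
\|\Hb\al\|_1-\|\al\|_1&=\sum_j\Big(|\h_j^T\al|-\sum_k\g_j[k]\h_j[k]\,|\al[k]|\Big)\\
&\ge\sum_j\big(U_j(\w_j)-V_j(\w_j)-\eta\|\al\|_1\|\w_j\|_\infty\big).
\end{align*}
Under the first hypothesis, compactness gives $\gamma>0$ with $F_j(\w)\ge\gamma\|\w\|_\infty$ for all $j$ and $\w$. Averaging over the sample gives
\[
L_N(\D)-L_N(\D_0)\ge\big(\gamma-\eta L_N(\D_0)\big)\sum_j\|\w_j\|_\infty .
\]
Since $\eta\to0$ as $\D\to\D_0$, this is positive for $\D\ne\D_0$ near $\D_0$.

For the second claim, use the shear $\D_{t\w}$. For small $t>0$, each of the finitely many sample vectors satisfies $|\al[j]+t\w^T\al[-j]|=|\al[j]|+tU_j(\w)$. With (\ref{eq:r}), this gives $L_N(\D_{t\w})-L_N(\D_0)\le tF_j(\w)+O(t^2)$, which is negative for small $t>0$.
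\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
(1) Let $\Sigma$ be the unit sphere of $\tn{\cdot}$, and let $\delta=\epsilon/4\le1/8$. Choose a maximal $\delta$-separated set $\mathcal N\subset\Sigma$ for this norm. Every point of $\Sigma$ is within $\delta$ of $\mathcal N$, and comparing volumes gives $|\mathcal N|\le(1+2/\delta)^{K-1}$.

By (\ref{eq:mean}) and the hypothesis, $p\epsilon\le\E F_j\le2c-p\epsilon$ on $\Sigma$. Apply Lemma~\ref{lem:tail} below with $u=\epsilon/2$, and take a union bound. With the stated probability,
\[
p\epsilon/2\le F_j(\w')\le2c<1.6\,p\qquad\text{for all $j$ and all $\w'\in\mathcal N$.}
\]
On this event, fix $j$ and let $B=\max_\Sigma F_j>0$. For $\w\in\Sigma$, pick $\w'\in\mathcal N$ within $\delta$ of $\w$. Sublinearity gives $F_j(\w)\le F_j(\w')+\delta B$, so $B\le1.6\,p/(1-\delta)<2p$. It also gives
\[
F_j(\w)\ge F_j(\w')-\delta B>p\epsilon/2-2p\delta=0.
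\]
Now Lemma~\ref{lem:sign} applies.

\smallskip
\noindent(2) Choose $j$ and $\w\in\Sigma$ with $\w^T\m_j=\kappa$. Then $\E F_j(\w)\le-p\epsilon$. By Lemma~\ref{lem:tail} with $u=\epsilon$, we have $F_j(\w)<0$ with the stated probability, and Lemma~\ref{lem:sign} applies.
\end{proof}

\subsection{A concentration inequality}

\begin{lemma}(Concentration at one point)
\label{lem:tail}
If $\theta>0$, $\tn{\w}=1$ and $0<u\le4$, then
\[
\Prob\big(|F_j(\w)-\E F_j(\w)|\ge pu\big)\le2\exp(-pNu^2/16).
\]
\end{lemma}
\begin{proof}
Write $U=U_j(\w)$ and $V=V_j(\w)$, and let $|\lambda|\le1$. By Lemma~\ref{lem:dual}, $\|\w\|_2\le1$. Put $\psi(x)=e^{|x|}-1-|x|$. The power series shows that $e^x\le1+x+\psi(x)$, and that $\psi(tx)\le t^2\psi(x)$ for $|t|\le1$. For a standard Gaussian $Z$ with distribution function $\Phi$,
\[
\E\psi(Z)=2\sqrt e\,\Phi(1)-1-\sqrt{2/\pi}=0.976\ldots<1 .
\]
Thus $\E\psi(tZ)\le t^2$ for $|t|\le1$.

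Given $S$, the variable $|U|=|\w^T\al[-j]|$ is distributed as $\sigma|Z|$, where $\sigma=\|\w[S\setminus\{j\}]\|_2\le1$. Since $\E\sigma^2\le p$,
\[
\E e^{\lambda U}\le1+\lambda\E U+p\lambda^2\le\exp(\lambda\E U+p\lambda^2).
\]

To treat $V$, note that under both models all positive $b_1,\dots,b_K$ satisfy
\[
\E\prod_{k\in S}b_k\le\exp\Big(p\sum_k(b_k-1)\Big).
\]
For $BG(p)$, the left side equals $\prod_k(1+p(b_k-1))$. For $SG(s)$, Maclaurin's inequality \citep[Theorem 52]{HLP} states that it is at most $\bar b^{\,s}$, where $\bar b$ is the arithmetic mean, and $\bar b^{\,s}\le e^{s(\bar b-1)}$. Now put $v_k=\w[k]\m_j[k]$ for $k\neq j$ and $v_j=0$, so that $\sum_kv_k^2\le1$. Take
\[
b_k=\E e^{\lambda v_k|Z|}\le1+\lambda v_k\sqrt{2/\pi}+\lambda^2v_k^2 .
\]
This gives $\E e^{\lambda V}=\E\prod_{k\in S}b_k\le\exp(\lambda\E V+p\lambda^2)$.

By Cauchy--Schwarz, $\E\exp\big(\lambda(U-V-\E U+\E V)\big)\le e^{4p\lambda^2}$ for $|\lambda|\le\frac12$. Chernoff's bound with $\lambda=\pm u/8$ finishes the proof.
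\end{proof}

\subsection{Inequalities for the norm and its dual}
\label{app:dual}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
For $K=2$ the norm is the absolute value, so assume $K\ge3$, and also $\y\ne0$. Draw a random set $T$ of the $K-1$ coordinates, uniformly of size $s$ for $SG(s)$ and by independent inclusion with probability $p$ for $BG(p)$. Definition~\ref{def:norm} then reads $\tn{\w}=\E\|\w[T]\|_2/\Prob(i\in T)$, for any $i$.

Let $b=\max_{|A|=k_0}\|\y[A]\|_2$. Given $i\in T$, each other index lies in $T$ with probability at most $(k_0-1)/(K-2)$, which is its probability of lying in a uniform $k_0$-set containing $i$. Hence $\E(\|\y[T]\|_2^2\mid i\in T)\le b^2$. By Cauchy--Schwarz on $T$, and then Jensen's inequality for $x\mapsto x^{-1/2}$,
\[
\tn{\w}\ \ge\sum_{i:\,\y[i]\ne0}|\w[i]\y[i]|\ \E\big(\|\y[T]\|_2^{-1}\ \big|\ i\in T\big)\ \ge\ \frac{\w^T\y}{b}.
\]
So $\tn{\y}^*\le b\le\|\y\|_2$. Taking $\y=\w$ gives $\|\w\|_2\le\tn{\w}$.
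\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Lemma~\ref{lem:dual} gives $\kappa\le\sqrt{k_0}\,\mu$, which proves Part 1. For Part 2, the vector $\g_j[-j]-\m_j$ is a restriction of $\D_0^T(\db_j-\ab_j)$. Hence
\[
\tn{\g_j[-j]}^*\le\kappa+\|\D_0\|_{\rm op}\|\db_j-\ab_j\|_2<\theta .
\]
By (\ref{eq:key}), $L(\D)>L(\D_0)$ unless $\db_j=\pm\ab_j$ for all $j$. The stated radius is at most $1$, which excludes the minus sign.
\end{proof}

\end{document}
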